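# The two-sample problem for bounded Poisson intensities: a comparison with Gaussian white noise that needs no smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Poisson processes have intensities $nf$ and $ng$. We compare testing $f=g$ against $\{f-g\in\Theta,\ f+g\le M\}$ with detecting a signal from $\Theta$ in Gaussian white noise of variance $M/n$. The set $\Theta$ is arbitrary, and $f+g$ is unknown and may be irregular. If the Gaussian problem can be solved with error probabilities $\alpha$ and $\beta$, then a wild bootstrap test solves the two-sample problem with errors $4\alpha$ and $4\beta$, for the same $n$. If, in addition, the elements of $\Theta$ are bounded by $\eta M$ with $\eta$ small, then for fixed errors the two minimax sample sizes agree up to a factor $1+O(\eta^{2/3})$, uniformly in $\Theta$. These tests are obtained by duality. When the Gaussian errors tend to zero, an explicit sum of $U$-statistics suffices. As an application, we find the exact adaptive separation constant over periodic anisotropic Sobolev balls, for smoothness indices in any nondegenerate compact box of $(0,\infty)^d$.

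## 1. Introduction

Let $\nu$ be a non-atomic $\sigma$-finite measure on a standard Borel space $\mathbb X$, and let $n>0$. We observe independent Poisson processes $N^1$ and $N^{-1}$, with integrable intensities $f$ and $g$ with respect to $n\nu$. The null hypothesis is $(H_0)$: $f=g$.

Fromont, Laurent and Reynaud-Bouret [8] showed that giving random signs to the points of the pooled process calibrates kernel tests of $(H_0)$ for every $n$. They bounded the separation rates of aggregated tests over several smoothness classes. In their classes only $f-g$ is smooth, while $f$ and $g$ are merely bounded and integrable. Their multivariate rates were conjectured to be optimal by analogy with other models, in particular Gaussian white noise [12]. For i.i.d. samples, rates over further classes can be found in [10, 14, 24]. Exact constants are known for some specific problems, such as Poisson goodness-of-fit over ellipsoids [11] and two-sample testing in supremum norm [23].

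Much more is known in Gaussian white noise, where exact constants, exact power functions and costs of adaptation are available for many classes [7, 13, 25]. The usual way to transfer such results is asymptotic equivalence of experiments. On $[0,1]$, for densities bounded away from zero, equivalence holds for Hölder smoothness above $1/2$ [4, 20] and fails otherwise [5]. It therefore does not apply to rough differences, or to the irregular $f$ and $g$ allowed in [8].

This paper shows that, for testing, the Gaussian analogy holds without any smoothness or entropy condition. Let the alternatives be the pairs such that $f-g$ lies in an arbitrary set $\Theta$ and $f+g\le M$.

- The two-sample problem is never harder than the Gaussian one at the same sample size, up to a factor $4$ in the error probabilities (Theorem 1).
- If the elements of $\Theta$ are uniformly small compared with $M$, the two problems have asymptotically the same minimax sample size at fixed errors (Theorem 2 and Corollary 1). In this regime, calibration by wild bootstrap has no first-order minimax cost.
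- Over periodic anisotropic Sobolev balls, these results give the exact constant of adaptive testing (Theorem 3).

The closest results that we know concern channel universality and channel comparison. They compare mutual informations [6, 22], or $\chi^2$-divergences and their low-degree truncations [15, 16]. These quantities do not determine error probabilities. Our proof uses Lindeberg's replacement method, together with the classical fact that information grows at a rate governed by a posterior mean [2, 9]. To control errors, we apply these ideas to a smoothed Neyman–Pearson problem under a *conditional* level constraint. A test can be updated according to the mark of a new point without raising its conditional level, whatever the location of that point reveals about $f+g$. Lemma 2 shows that such an update can gain as much as a Gaussian increment.

Section 2 states the comparison theorems and gives an explicit statistic. Section 3 treats Sobolev balls, and Section 4 contains the proofs.

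We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\nu)$ and of its tensor powers. The law of the observations is $\mathbb P_{f,g}$. Constants denoted by $C$ may change between lines.

## 2. Comparison with the Gaussian model

### 2.1. Wild bootstrap tests and minimax errors

Let $N$ be the pooled process. A point $x\in N$ has mark $\varepsilon^0_x=1$ if it comes from $N^1$, and $\varepsilon_x^0=-1$ otherwise. A test is a measurable rejection probability $\Phi(N,\varepsilon^0)\in[0,1]$.

We call $\Phi$ a *wild bootstrap test of level $\alpha$* if, for every finite configuration $N$,
$$
2^{-|N|}\sum_{\varepsilon\in\{-1,1\}^N}\Phi(N,\varepsilon)\le\alpha. \tag{2.1}
$$
Under $(H_0)$, the marks are independent Rademacher variables given $N$ [8, Proposition 1]. Such a test therefore has level $\alpha$ for every common intensity, bounded or not. Comparing any statistic with its conditional quantile under random signs gives a test satisfying (2.1).

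Fix $M>0$ and a nonempty set $\Theta$ of integrable functions bounded in absolute value by $M$. The class of alternatives is
$$
\mathcal S=\{(f,g):\ f,g\ge0\text{ integrable},\ f-g\in\Theta,\ f+g\le M\}.
$$
A nonconstant positive bound on $f+g$ can be absorbed into $\nu$.

In the Gaussian model, one observes
$$
Y(u)=\langle h,u\rangle+\sqrt{M/n}\;W(u),\qquad u\in\mathbb L^2(\nu), \tag{2.2}
$$
where $W$ is an isonormal process, and one tests $h=0$ against $h\in\Theta$. Expectation in this model is written $\mathbb E^G_h$.

We use three minimax probabilities of second kind error.

- $\beta_n^*(\alpha)$ is the infimum of $\sup_{\mathcal S}\mathbb E_{f,g}(1-\Phi)$ over wild bootstrap tests of level $\alpha$.
- $\beta_n(\alpha)$ is the same infimum over all tests whose first kind error is at most $\alpha$ whenever $f=g\le M/2$.
- $\beta_n^G(\alpha)$ is the infimum of $\sup_\Theta\mathbb E_h^G(1-\phi)$ over level $\alpha$ tests $\phi$ in (2.2).

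Thus $\beta_n\le\beta_n^*$, and all three quantities vanish for $\alpha\ge1$.

### 2.2. Arbitrary classes of alternatives

**Theorem 1.** *For every $M$ and $\Theta$ as above, every $n>0$ and every $\alpha\in(0,1)$,*
$$
\beta_n^*(4\alpha)\le4\,\beta_n^G(\alpha).
$$

*Comments.*

1. The sample size is the same on both sides, and $\Theta$ may depend on $n$. Hence every Gaussian upper bound with vanishing errors holds for the two-sample problem, with the same separation constant. This includes adaptive bounds, since $\Theta$ can be a union of classes.

2. The factor $4$ cannot be replaced by $1$. Take $\nu(\mathbb X)=1$, let $\Theta$ contain only the constant function $M$, and let $nM\to0$. A wild bootstrap test has power at most $\alpha+nM$, while the Gaussian power exceeds $\alpha$ by a multiple of $\sqrt{nM}$.

3. The inequality resembles the comparison of Rademacher and Gaussian tails due to Pinelis [21], which also rests on third powers.

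### 2.3. Alternatives with small contrast

We say that $\Theta$ has *contrast at most $\eta$* if $|h|\le\eta M$ for all $h\in\Theta$.

**Theorem 2.** *Assume that $\Theta$ has contrast at most $\eta\in(0,1)$. Let $n>0$ and $\alpha\in(0,1)$.*

*(i) One has $\beta^G_{n/(1-\eta^2)}(2\alpha)\le2\beta_n(\alpha)$.*

*(ii) There are absolute constants $c_0,C_0>0$ such that, for $1\le p\le c_0/\eta$ and $\kappa=1+C_0p^2\eta^2$,*
$$
\beta^*_{\kappa n}(2^{1/p}\alpha)\le2^{1/p}\beta_n^G(\alpha), \tag{2.3}
$$
$$
\beta^G_{\kappa n}(2^{1/p}\alpha)\le2^{1/p}\beta_n(\alpha). \tag{2.4}
$$

Given $\alpha$ and $\beta$, put $n^*=\inf\{n:\beta_n^*(\alpha)\le\beta\}$. Define $n^\circ$ and $n^G$ in the same way from $\beta_n$ and $\beta_n^G$.

**Corollary 1.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $\eta_0>0$ and $C$, depending only on $(\alpha,\beta)$, such that for every $\Theta$ with contrast at most $\eta\le\eta_0$,*
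$$
(1-C\eta^{2/3})\,n^G\le n^\circ\le n^*\le(1+C\eta^{2/3})\,n^G.
$$

*Comments.*

1. No relation between $\eta$ and the size of $\Theta$ is required. For example, let $\Theta=\{\eta M\mathbf 1_B:B\in\mathcal B\}$, where $\mathcal B$ is any family of sets of finite measure. This models a small excess of points in an unknown region. Corollary 1 reduces it to Gaussian combinatorial testing [1], uniformly in $\mathcal B$.

2. A correction of order $\eta^2$ is necessary in (i). Take $\nu(\mathbb X)=1$ and let $\Theta$ contain only the constant $\eta M$. By Chernoff's bound, the conditional sign test has $p$-value at most $\exp\{-(1+o_P(1))nMK(\eta)\}$, where
$$
K(\eta)=\tfrac12\sum_\pm(1\pm\eta)\ln(1\pm\eta)\ge\eta^2/2+\eta^4/12.
$$
The best Gaussian exponent is $nM\eta^2/2$. We do not claim that the exponent $2/3$ in Corollary 1 is optimal.

3. The pointwise bound on $f+g$ matters for the power. Without such a bound, two-sample testing can be much harder than one-sample testing [17].

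### 2.4. An explicit test statistic

The tests of Theorems 1 and 2 come from a minimax theorem, and the proofs give no algorithm. When the Gaussian errors are small, a direct construction is available.

Let $\phi$ be a statistic in (2.2) with $\mathbb E_0^G\phi^2<\infty$. Its Wiener chaos expansion provides symmetric kernels $K_r\in\mathbb L^2(\nu^{\otimes r})$ such that
$$
\mathbb E_h^G\phi=\sum_{r\ge0}\frac{n^r}{r!}\langle K_r,h^{\otimes r}\rangle .
$$
Define
$$
\hat T=\sum_{A\subset N}K_{|A|}(A)\prod_{x\in A}\varepsilon_x^0 .
$$
The terms with $|A|=2$ form the kernel statistic of [8], with kernel $K_2/2$. Let $\hat T^\varepsilon$ be the same sum with independent Rademacher signs in place of the marks. Let $q^{(N)}_{1-\alpha}$ be its $(1-\alpha)$ quantile given $N$.

**Proposition 1.** *If $f+g\le M$, then for every real $a$,*
$$
\mathbb E_{f,g}(\hat T-a)^2\le\mathbb E^G_{f-g}(\phi-a)^2. \tag{2.5}
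$$
*Suppose that $\phi$ is a test of level $\alpha_0$ with second kind error at most $\beta_0$ on $\Theta$. Then the level $\alpha$ wild bootstrap test $\mathbf 1\{\hat T>q_{1-\alpha}^{(N)}\}$ has second kind error at most $4\beta_0+4\alpha_0/\alpha$ on $\mathcal S$.*

*Comments.* The proof uses the Fock space structure shared by Gaussian and Poisson noise; see [18]. With $\alpha=\sqrt{\alpha_0}$, the test is consistent whenever $\phi$ is. Inequality (2.5) also transfers estimators of real functionals of $f-g$ with no increase in quadratic risk. This second-moment argument does not give the error bounds of Theorem 1 or Corollary 1.

## 3. Exact adaptive separation over anisotropic Sobolev balls

Let $\mathbb X=[0,1]^d$ with Lebesgue measure. The functions
$$
\varphi_l(x)=\cos(2\pi l\cdot x)+\sin(2\pi l\cdot x),\qquad l\in\mathbb Z^d,
$$
form an orthonormal basis. For $\delta\in(0,\infty)^d$ and $R>0$, set
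$$
a_l=\sum_{i=1}^d|2\pi l_i|^{2\delta_i},\qquad
\mathcal W_\delta(R)=\Big\{h:\sum_la_l\langle h,\varphi_l\rangle^2\le R^2\Big\}.
$$
Put $b_i=1/(2\delta_i)$, $b=\sum_ib_i$ and $v=\pi^{-d}\prod_i\Gamma(1+b_i)/\Gamma(1+b)$. Define
$$
\rho_n(\delta)=\left(\frac{2d\,v\,(b+2)^{b+1}}{(b+1)\,b^b}\;R^{2b}M^2\,\frac{\ln\ln n}{n^2}\right)^{1/(4+2b)}. \tag{3.1}
$$

**Theorem 3.** *Fix $M,R>0$ and a compact box $\Delta\subset(0,\infty)^d$ with nonempty interior. For $\gamma>0$, take*
$$
\Theta=\bigcup_{\delta\in\Delta}\{h\in\mathcal W_\delta(R):\ |h|\le M,\ \|h\|\ge\gamma\rho_n(\delta)\}.
$$

*(i) If $\gamma>1$, then $\beta_n^*(\alpha_n)\to0$ for some sequence $\alpha_n\to0$.*

*(ii) If $\gamma<1$, then $\beta_n(\alpha)\to1-\alpha$ for every $\alpha\in(0,1)$.*

*Comments.*

1. With $1/\bar\delta=\sum_i1/\delta_i$, the radius is of order
$$
\big(\sqrt{\ln\ln n}/n\big)^{2\bar\delta/(1+4\bar\delta)}.
$$
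The exponent is the one obtained in [8], but $\sqrt{\ln\ln n}$ replaces $\ln\ln n$. The multivariate classes of [8] are defined on $\mathbb R^d$, so Theorem 3 settles the periodic Sobolev counterpart of their optimality question.

2. The indices $\delta_i$ may be arbitrarily small. The proof consists of a Gaussian calculation, by the methods of [7, 12, 13], followed by Theorems 1 and 2.

## 4. Proofs

### 4.1. Preliminary lemmas

Replacing $(\nu,f,g)$ by $(M\nu,f/M,g/M)$ changes neither experiment. We therefore take $M=1$, except in Section 4.7.

**Lemma 1.** *The infima defining $\beta_n^*(\alpha)$ and $\beta_n^G(\alpha)$ are attained. Each equals the supremum, over finitely supported priors on the alternatives, of the smallest average second kind error within the same set of tests.*

*Proof.* The laws of $N$ are dominated by the image of the $\sigma$-finite measure $\sum_r\nu^{\otimes r}/r!$. Attach uniform marks, and call the resulting measure $\Pi$. Condition (2.1) holds almost everywhere if and only if $\int\xi(N)(\Phi-\alpha)\,d\Pi\le0$ for every integrable $\xi\ge0$. On the exceptional configurations, we can set $\Phi=0$.

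The wild bootstrap tests thus form a convex, weak-\* compact subset of $\mathbb L^\infty(\Pi)$. Each error probability is affine and continuous on this set, so the minimax theorem applies. In the Gaussian case, use the null law in place of $\Pi$. ∎

Fix $p>0$, and put
$$
k=1+\frac1p,\qquad G(w)=\frac{p+1}{2}\,w(1-w)^k\quad(0\le w\le1).
$$
A *soft test* is a statistic $w$ with values in $[0,1]$. We charge it $w^k$ under the null and $(1-w)^k$ under the alternative. By convexity,
$$
w^k+(1-w)^k\ge2^{-1/p}. \tag{4.1}
$$
The next lemma describes how to update a soft test after seeing one more mark.

**Lemma 2.** *Assume one of the following:*

- *(a) $p=1/2$, $\eta=1$ and $\kappa=1$;*
- *(b) $1\le p\le c_0/\eta$ and $\kappa=1+C_0p^2\eta^2$, for suitable absolute constants $c_0,C_0$.*

*There are measurable functions $w_\pm\in[0,1]$ of $(w,m)\in[0,1]\times[-\eta,\eta]$ such that*
$$
\tfrac12(w_+^k+w_-^k)\le w^k, \tag{4.2}
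$$
$$
\sum_\pm\frac{1\pm m}{2}(1-w_\pm)^k\le(1-w)^k-\frac{G(w)m^2}{\kappa}. \tag{4.3}
$$

*Proof.* (a) Here $k=3$. Put $x=m/2$ and $y=(1-w)x$, and take
$$
w_\pm=w(1\pm y-y^2).
$$
These numbers are nonnegative because $|y|\le1/2$. The mean of their cubes is
$$
w^3\{(1-y^2)^3+3(1-y^2)y^2\}=w^3(1-y^6),
$$
which proves (4.2).

Let $a=wx^2$ and $b=(1-w)a$, so that $0\le b\le a\le1/4$. Then
$$
1-w_\pm=(1-w)(1+b\mp wx)\ge0,\qquad (wx)^2=a-b.
$$
The left side of (4.3) is therefore $(1-w)^3$ times
$$
\begin{aligned}
&(1+b)^3+3(1+b)(a-b)-6a(1+b)^2-2a(a-b)\\
&\qquad=1-3a+b^3-2a^2-7ab-6ab^2\ \le\ 1-3a.
\end{aligned}
$$
Since $3a(1-w)^3=G(w)m^2$, this proves (4.3).

(b) Now $1<k\le2$. If $w\in\{0,1\}$, take $w_\pm=w$. Otherwise, write $z=w^k$ and regard $\Lambda=(1-w)^k$ and $\ell=z(1-w)$ as functions of $z$. Differentiation gives
$$
\Lambda''=\frac{(1-w)^{k-2}w^{1-2k}}{p+1},\qquad
\Lambda'=-(p+1)\ell\Lambda'',\qquad
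\frac{(\Lambda')^2}{\Lambda''}=2G(w),
$$
and
$$
\ell'=1-w-\frac wk,\qquad(\ln\Lambda'')'=\frac{(k+1)w+1-2k}{k\ell}.
$$
Thus $|\ell'|\le1$, $|(\ln\Lambda'')'|\le C/\ell$ and $|(\ln\Lambda'')''|\le C/\ell^2$, with $C$ absolute.

The interval with centre $z$ and radius $\ell(z)/2$ lies in $(0,1)$. On this interval $\ell\ge\ell(z)/2$, and consequently
$$
|\Lambda'''|\le C\Lambda''(z)/\ell(z),\qquad|\Lambda''''|\le C\Lambda''(z)/\ell(z)^2 .
$$
Take $c_0\le1/4$, $\lambda=(p+1)m\ell(z)$ and $w_\pm=(z\pm\lambda)^{1/k}$. Then $|\lambda|\le\ell(z)/2$, and (4.2) is an equality. Taylor's formula gives
$$
\begin{aligned}
\sum_\pm\frac{1\pm m}2\Lambda(z\pm\lambda)-\Lambda(z)
&\le m\lambda\Lambda'(z)+\tfrac12\lambda^2\Lambda''(z)(1+Cp^2\eta^2)\\
&=-G(w)m^2(1-Cp^2\eta^2).
\end{aligned}
$$
This implies (4.3) when $c_0$ is small enough and $C_0$ is large enough. ∎

For $L,c\ge0$, define
$$
\Psi(L,c)=\min_{0\le w\le1}\{cw^k+L(1-w)^k\}.
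$$
A minimizer is $w(L,c)=L^p/(L^p+c^p)$, with $w(0,0)=0$. By (4.1),
$$
2^{-1/p}\min(L,c)\le\Psi(L,c)\le\min(L,c). \tag{4.4}
$$

**Lemma 3.** *Let $w=w(L,c)$. For every random variable $U\ge0$ with mean $1$ and finite third moment,*
$$
\big|\mathbb E\Psi(LU,c)-\Psi(L,c)+LG(w)\,\mathbb E(U-1)^2\big|\le C(p)\,L\,\mathbb E|U-1|^3. \tag{4.5}
$$
*Moreover, for $|m|\le\eta<1$,*
$$
\Psi(L,c)-\tfrac12\sum_\pm\Psi(L(1\pm m),c)\le\kappa LG(w)m^2, \tag{4.6}
$$
*both when $p=1$ and $\kappa=(1-\eta^2)^{-1}$, and in case (b) of Lemma 2.*

*Proof.* The left sides vanish if $Lc=0$. Otherwise, put $\chi(r)=\Psi(Lr,c)/L$ and $w_r=w(Lr,c)$. Then $dw_r/dr=pw_r(1-w_r)/r$, and
$$
\chi'(r)=(1-w_r)^k,\qquad\chi''(r)=-\frac{2G(w_r)}r,\qquad
(\ln|\chi''|)'(r)=\frac{p-1-(2p+1)w_r}{r}.
$$
Hence $|\chi'''|\le C(p)$ on $[1/2,\infty)$, while $0\le\chi\le1/2$ on $[0,1/2]$. The second-order Taylor remainder at $1$ is therefore at most $C(p)|r-1|^3$ for all $r\ge0$. This proves (4.5).

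For $p=1$, we have $\Psi(L,c)=c-c^2/(c+L)$. The left side of (4.6) then equals $LG(w)m^2/(1-w^2m^2)$.

For $p\ge1$, the first two derivatives of $\ln|\chi''|$ are bounded by $Cp$ and $Cp^2$ on $[1/2,3/2]$. So $|\chi''''(r)|\le Cp^2G(w)$ when $|r-1|\le c_0/p$. The odd Taylor terms cancel in (4.6), and the claim follows after increasing $C_0$ if necessary. ∎

### 4.2. Mixed Poisson and Gaussian experiments

Fix a prior $\pi$ on finitely many pairs $(f_j,g_j)\in\mathcal S$. Write $h_j=f_j-g_j$ and $\sigma_j=f_j+g_j\le1$.

In the experiment $\mathcal E(s,t)$, an unobserved index $j$ is drawn from $\pi$. Given $j$, we observe two independent objects:

- a marked Poisson process on $\mathbb X\times[0,s]$, in which the mark $\pm1$ has intensity $(\sigma_j\pm h_j)/2$ with respect to $\nu\otimes\mathrm{Leb}$;
- the path $Z_r=rh_j+B_r$, $r\le t$, where $B$ is a standard Brownian motion in the linear span of the $h_j$.

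Up to independent randomization, $\mathcal E(n,0)$ is the two-sample model and $\mathcal E(0,n)$ is the Gaussian model. The pooled process, now including the time coordinates, is still denoted by $N$.

Let $P$ be the law of the observations. Define a second law $Q$ by keeping the law of $N$, drawing independent Rademacher marks, and drawing an independent path $Z$ without drift. Let $L=L_{s,t}=dP/dQ$. Then $\mathbb E_Q[L\mid N]=1$.

Let $\hat\pi$ be the posterior law of $j$, chosen to be $\pi$ on $\{L=0\}$. Set
$$
m=\sum_j\hat\pi_jh_j,\qquad\bar\sigma=\sum_j\hat\pi_j\sigma_j\le1.
$$
If $\Theta$ has contrast at most $\eta$, then $|m|\le\eta$.

In what follows, $0<\tau\le1$. Constants in $O(\cdot)$ may depend on $p$, $\kappa$ and the finite family of pairs, but not on $s$, $t$ or the observations.

Extending the Gaussian path to time $t+\tau$ multiplies $L$ by
$$
U=\sum_j\hat\pi_j\exp\{\langle h_j,Z_{t+\tau}-Z_t\rangle-\tau\|h_j\|^2/2\}.
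$$
Under $Q$, given the earlier observations, $U$ has mean $1$ and variance
$$
\sum_{i,j}\hat\pi_i\hat\pi_j\big(e^{\tau\langle h_i,h_j\rangle}-1\big)=\tau\|m\|^2+O(\tau^2).
$$
By convexity, its third absolute central moment is $O(\tau^{3/2})$. So (4.5) gives, for any measurable $c=c(N)\ge0$ and $w=w(L_{s,t},c)$,
$$
\mathbb E_Q\Psi(L_{s,t+\tau},c)=\mathbb E_Q\Psi(L_{s,t},c)-\tau\,\mathbb E_P[G(w)\|m\|^2]+O(\tau^{3/2}). \tag{4.7}
$$
The remainder is uniform in $c$.

### 4.3. Proof of Theorem 1 and of (2.3)

Take $(p,\eta,\kappa)$ as in either case of Lemma 2. Call a soft test *feasible* if $\mathbb E_Q[w^k\mid N]\le\alpha$ almost surely. In $\mathcal E(s,t)$, let
$$
V(s,t)=\inf\{\mathbb E_P(1-w)^k:\ w\text{ feasible}\}.
$$

*Step 1: the optimal soft test.* Put
$$
c(N)=\inf\{c>0:\mathbb E_Q[w(L,c)^k\mid N]\le\alpha\},\qquad w=w(L,c(N)).
$$
The conditional expectation in this definition is continuous and nonincreasing in $c\ge0$, and it tends to zero as $c\to\infty$. Thus $c=c(N)$ is finite and measurable, and $w$ is feasible. The constraint is an equality when $c>0$, so
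$$
c\alpha=\mathbb E_Q[cw^k\mid N]\le\mathbb E_Q[\Psi(L,c)\mid N]\le1.
$$
Every feasible $w'$ satisfies
$$
\mathbb E_P(1-w')^k\ge\mathbb E_Q\big[L(1-w')^k+c((w')^k-\alpha)\big]\ge\mathbb E_Q[\Psi(L,c)-c\alpha], \tag{4.8}
$$
with equality for $w'=w$. Hence $w$ attains $V(s,t)$. Write $I=\mathbb E_P[G(w)\|m\|^2]$.

*Step 2: a Gaussian increment.* The experiment $\mathcal E(s,t+\tau)$ has the same pooled process. Inequality (4.8) remains valid there, with the same $c(N)$ and with $L_{s,t+\tau}$ in place of $L$. By (4.7),
$$
V(s,t+\tau)\ge V(s,t)-\tau I-O(\tau^{3/2}). \tag{4.9}
$$

*Step 3: a Poisson increment.* Define a soft test $w'$ in $\mathcal E(s+\kappa\tau,t)$ as follows. If exactly one point arrives after time $s$, with location $x$ and mark $\pm1$, put $w'=w_\pm(w,m(x))$ as in Lemma 2. Otherwise put $w'=w$.

Under $Q$, conditionally on the whole pooled process, the old marks and $Z$ keep their law, and a new mark is an independent fair sign. By (4.2), $w'$ is feasible.

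Let $D_\pm(x)=(1-w_\pm(w,m(x)))^k-(1-w)^k$. Given $j$, the event that there is exactly one new point, at $x$ and with mark $\pm1$, has density
$$
\kappa\tau\,e^{-\kappa\tau\int\sigma_jd\nu}\,\frac{\sigma_j(x)\pm h_j(x)}2
$$
with respect to $\nu$. Since $|D_\pm|\le1$,
$$
\mathbb E_P(1-w')^k=V(s,t)+\kappa\tau\,\mathbb E_P\int\sum_\pm\frac{\bar\sigma\pm m}{2}D_\pm\,d\nu+O(\tau^2).
$$

By (4.2) and Jensen's inequality, $(w_++w_-)/2\le w$. The function $w\mapsto(1-w)^k$ is convex and decreasing, so $D_++D_-\ge0$. Replacing $\bar\sigma$ by $1$ can therefore only increase the integrand. By (4.3), the integrand is at most $-G(w)m^2/\kappa$. Hence
$$
V(s+\kappa\tau,t)\le V(s,t)-\tau I+O(\tau^2). \tag{4.10}
$$

*Step 4: replacement.* Inequalities (4.9) and (4.10) give, uniformly in $(s,t)$,
$$
V(s+\kappa\tau,t)\le V(s,t+\tau)+O(\tau^{3/2}).
$$
Take $\tau=n/J$ and sum over $(s,t)=(i\kappa\tau,\ n-(i+1)\tau)$ for $0\le i<J$. Letting $J\to\infty$ yields
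$$
V(\kappa n,0)\le V(0,n)\le\beta_n^G(\alpha).
$$
The last inequality holds because any test $\phi$ satisfies $\phi^k\le\phi$ and $(1-\phi)^k\le1-\phi$.

Now take the optimal soft test $w$ in $\mathcal E(\kappa n,0)$, and set
$$
\Phi=\frac{w^k}{w^k+(1-w)^k}.
$$
By (4.1), $\Phi\le2^{1/p}w^k$ and $1-\Phi\le2^{1/p}(1-w)^k$. Set $\Phi=0$ on the negligible set of pooled configurations where feasibility fails. Then average over the time coordinates, which are independent and uniform given the locations and marks.

The result is a wild bootstrap test of level $2^{1/p}\alpha$ at size $\kappa n$. Its $\pi$-average second kind error is at most $2^{1/p}\beta_n^G(\alpha)$. Since $\pi$ was arbitrary, Lemma 1 gives Theorem 1 in case (a) and (2.3) in case (b). ∎

### 4.4. End of the proof of Theorem 2

Take $(p,\kappa)$ as in either case of (4.6), and fix a prior on finitely many $h_j\in\Theta$. Let $\Phi$ be a test allowed in the definition of $\beta_n(\alpha)$, with second kind error at most $\beta$ on $\mathcal S$. We may assume that $2^{1/p}\alpha<1$.

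Suppose first that $\nu(\mathbb X)<\infty$, and choose $\sigma_j=1$ for all $j$. Then $Q$ is the null law with $f=g=1/2$. For a constant $c\ge0$, put
$$
F(s,t)=\mathbb E_Q\Psi(L_{s,t},c),\qquad w=w(L_{s,t},c).
$$

Extend the Poisson process by a time $\tau$. If no point arrives, $L$ is unchanged. A single point $(x,\pm1)$ multiplies $L$ by $1\pm m(x)$. Two or more points arrive with probability $O(\tau^2)$ under both $P$ and $Q$. By (4.4), (4.6) and (4.7),
$$
F(s+\tau,t)\ge F(s,t)-\kappa\tau\,\mathbb E_P[G(w)\|m\|^2]-O(\tau^2)\ge F(s,t+\kappa\tau)-O(\tau^{3/2}).
$$
Summing as before gives $F(0,\kappa n)\le F(n,0)$. Also, $\min(L,c)\le c\Phi+L(1-\Phi)$. Together with (4.4), this yields
$$
\mathbb E_Q\min(L_{0,\kappa n},c)\le2^{1/p}(c\alpha+\beta)\qquad\text{for all }c\ge0.
$$

Choose for $c$ the threshold of the Gaussian Neyman–Pearson test of size $2^{1/p}\alpha$ against the prior. The left side then equals $2^{1/p}c\alpha$ plus the average second kind error of that test. This error is therefore at most $2^{1/p}\beta$.

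If $\nu$ is infinite, take a set $B$ of finite measure and put $\sigma_j=\mathbf 1_B+|h_j|\mathbf 1_{B^c}$. Apply $\Phi$ after deleting the points outside $B$. This test has level $\alpha$ for $f=g=\mathbf 1_B/2$, and second kind error at most $\beta+n\max_j\int_{B^c}|h_j|\,d\nu$. The previous argument, applied on $B$, gives a Gaussian test based on the restriction of $Y$ to $B$. Let $B$ increase to $\mathbb X$.

Lemma 1 now proves (i) and (2.4). ∎

### 4.5. Proof of Corollary 1

We first show that, for $a,b>0$ with $a+b<1$ and for $\lambda\ge1$,
$$
\beta_n^G(a)\le b\quad\Longrightarrow\quad\beta^G_{\lambda^2n}(a)\le b\Big(\frac b{1-a}\Big)^{\lambda-1}. \tag{4.11}
$$
By Lemma 1, it suffices to treat a finite $\Theta$, and the premise excludes $0\in\Theta$. The observation reduces to $\sqrt n\,h+\xi$, where $\xi$ is a standard Gaussian vector. A least favourable prior exists, and a minimax test is most powerful against it.

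The likelihood ratio of this prior is convex, analytic and nonconstant, so its level sets are negligible. The minimax test therefore has a convex acceptance region $A$, up to a null set. By Prékopa's theorem, $r\mapsto\mathbb P(r\sqrt n\,h+\xi\in A)$ is log-concave. This function is at least $1-a$ at $0$ and at most $b$ at $1$. Evaluating it at $\lambda$ gives (4.11).

Next, there is $C=C(\alpha,\beta)$ such that, for $\zeta>1$ close to $1$ and $\lambda=1+C(\zeta-1)$,
$$
\beta_n^G(\zeta\alpha)\le\zeta\beta\quad\Longrightarrow\quad\beta^G_{\lambda^2n}(\alpha/\zeta)\le\beta/\zeta. \tag{4.12}
$$
Indeed, $\zeta\beta/(1-\zeta\alpha)\le\varrho$ for a fixed $\varrho<1$. Apply (4.11) and multiply the resulting test by $\zeta^{-2}$. Its level is $\alpha/\zeta$, and its second kind error is at most
$$
\zeta\beta\varrho^{C(\zeta-1)}+2(\zeta-1).
$$
For $C$ large enough, comparing derivatives at $\zeta=1$ shows that this is at most $\beta/\zeta$.

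Take $p=\eta^{-2/3}$ and $\zeta=2^{1/p}$ in Theorem 2(ii), which is allowed for small $\eta$. Then $\kappa\lambda^2\le1+C\eta^{2/3}$. Applying (4.12) and then (2.3) gives $n^*\le\kappa\lambda^2n^G$. Applying (2.4) and then (4.12) gives $n^G\le\kappa\lambda^2n^\circ$. ∎

### 4.6. Proof of Proposition 1

The map $\phi\mapsto\hat T$ is linear and preserves constants, so we may take $a=0$. Write $h=f-g$ and $\sigma=f+g$, and assume that $\mathbb E_h^G\phi^2<\infty$.

For $u\in\mathbb L^2(\nu)$, the statistic $\phi_u=\exp\{nY(u)-n\|u\|^2/2\}$ has kernels $K_r=u^{\otimes r}$. Its image is $\hat T_u=\prod_{x\in N}(1+\varepsilon_x^0u(x))$. The Poisson and Gaussian generating functionals give
$$
\mathbb E_{f,g}[\hat T_u\hat T_v]=e^{n\langle h,u+v\rangle+n\int uv\sigma\,d\nu},\qquad
\mathbb E_h^G[\phi_u\phi_v]=e^{n\langle h,u+v\rangle+n\langle u,v\rangle}.
$$
The second expression minus the first equals the first multiplied by $e^{n\int uv(1-\sigma)d\nu}-1$. Since $\sigma\le1$, Schur's product theorem shows that this difference is a positive semidefinite kernel in $(u,v)$. Thus (2.5) holds on the linear span of the $\phi_u$.

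By uniqueness of Laplace transforms, this span is dense in $\mathbb L^2(\mathbb P_0^G+\mathbb P_h^G)$. Approximate $\phi$ in that space. The identity $\mathbb E_0^G\phi^2=\sum_rn^r\|K_r\|^2/r!$ shows that all kernels converge almost everywhere along a subsequence. Since $N$ is finite, the statistics converge almost surely, and Fatou's lemma gives (2.5).

Under $\mathbb P_{f,g}$, the statistic $\hat T^\varepsilon$ has the law of $\hat T$ under $\mathbb P_{\sigma/2,\sigma/2}$. If $\phi$ is a test as in the statement, then
$$
\mathbb E_{f,g}(\hat T^\varepsilon)^2\le\alpha_0,\qquad\mathbb E_{f,g}(1-\hat T)^2\le\beta_0.
$$
Markov's inequality gives $\mathbb P_{f,g}(q^{(N)}_{1-\alpha}\ge1/2)\le4\alpha_0/\alpha$ and $\mathbb P_{f,g}(\hat T\le1/2)\le4\beta_0$. ∎

### 4.7. Proof of Theorem 3

All estimates in this proof are uniform in $\delta\in\Delta$. Write $\rho=\rho_n(\delta)$, and put
$$
u_n=\sqrt{2d\ln\ln n},\qquad T=\frac{(b+2)R^2}{b\rho^2},\qquad\omega_l=(1-a_l/T)_+.
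$$
The set $\{x\in\mathbb R^d:\sum_i|2\pi x_i|^{2\delta_i}\le t\}$ has volume $vt^b$. Riemann sums give
$$
S_1:=\sum_l\omega_l\sim\frac{vT^b}{b+1},\qquad
S_2:=\sum_l\omega_l^2\sim\frac{2vT^b}{(b+1)(b+2)}.
$$
Both sums grow at least as a positive power of $n$. Using $\sum_l a_l\omega_l=T(S_1-S_2)$ and (3.1), we obtain
$$
\frac{\rho^2}{S_1}\sum_la_l\omega_l\sim R^2,\qquad
\frac nM\,\frac{2\rho^2}{(b+2)\sqrt{2S_2}}\sim u_n,\qquad
\frac{n^2\rho^4S_2}{2M^2S_1^2}\sim u_n^2. \tag{4.13}
$$

*Proof of (i).* In the Gaussian model, set $y_l=\sqrt{n/M}\,Y(\varphi_l)$ and
$$
X_\delta=(2S_2)^{-1/2}\sum_l\omega_l(y_l^2-1).
$$
Take a grid of $\Delta$ with mesh $1/(\ln n\,\ln\ln n)$, starting from the lower corner. It has $J=(\ln n)^{d+o(1)}$ points. By [19, Lemma 1], under the null,
$$
\mathbb P\big(X_\delta>\sqrt{2x}+x\sqrt{2/S_2}\big)\le e^{-x}.
$$
Take $x=\ln J+\ln\ln\ln n$, and reject if this threshold is exceeded at some grid point. The level tends to zero, and each threshold is $(1+o(1))u_n$.

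Fix $1<\gamma'<\gamma$. Rounding the indices down to the grid enlarges the Sobolev ball and multiplies $\rho_n$ by $1+o(1)$. For large $n$, each $h\in\Theta$ therefore lies in $\mathcal W_\delta(R)$ for a grid point $\delta$ with $\|h\|\ge\gamma'\rho_n(\delta)$. At this point,
$$
\sum_l\omega_l\langle h,\varphi_l\rangle^2\ge\|h\|^2-\frac{R^2}T\ge\frac{2\gamma'^2\rho^2}{b+2}.
$$
By (4.13), $X_\delta$ has mean $\mu\ge(\gamma'^2+o(1))u_n$. Its variance is at most $1+\mu\sqrt{8/S_2}$. Chebyshev's inequality shows that the second kind error tends to zero uniformly. Theorem 1 then gives (i).

*Proof of (ii).* Put $H_i=T^{b_i}$. Then
$$
\ln H_i=z_i\ln n+O(\ln\ln\ln n),\qquad z_i=\frac{2b_i}{2+b}.
$$
The inverse relation is $b_i=2z_i/(2-\sum_jz_j)$, so the image of $\Delta$ under $\delta\mapsto z$ contains a cube. Take a grid of this cube with mesh $\ln\ln n/\ln n$. It corresponds to $J=(\ln n)^{d+o(1)}$ values of $\delta$. For each of them, let
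$$
I_\delta=\{l:\ \omega_l>0,\ |2\pi l_i|\ge H_i/\sqrt{\ln n}\text{ for all }i\}.
$$
On $I_\delta$ we also have $|2\pi l_i|<H_i$. For two distinct grid points, the values of some $H_i$ differ by a factor at least $(\ln n)^{1-o(1)}$. The sets $I_\delta$ are thus disjoint for large $n$. Restricting $S_1$ and $S_2$ to $I_\delta$ multiplies them by $1+o(1)$.

Fix $\gamma<\gamma'<1$. Draw $\delta$ uniformly from the grid, draw independent Rademacher variables $\xi_l$, and put
$$
h=\gamma'\rho\sum_{l\in I_\delta}\xi_l\sqrt{\omega_l/S_1}\,\varphi_l.
$$
By (4.13), $h\in\mathcal W_\delta(R)$ and $\|h\|\ge\gamma\rho$ for large $n$.

The Lipschitz constant of $h$ is at most polynomial in $n$. Hoeffding's inequality on a net of polynomial size therefore gives $\|h\|_\infty\le C\rho\sqrt{\ln n}$ with probability $1-o(1)$. Up to a vanishing mass, the prior is thus carried by a subset $\Theta'\subset\Theta$ with contrast at most some $\eta_n\to0$.

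Consider the Gaussian model at any size $n'\sim n$. Its likelihood ratio is $J^{-1}\sum_\delta L_\delta$, where
$$
L_\delta=\prod_{l\in I_\delta}e^{-\theta_l^2/2}\cosh(\theta_ly_l),\qquad
\theta_l^2=\frac{n'\gamma'^2\rho^2\omega_l}{MS_1},
$$
and the $y_l$ are independent standard Gaussian variables under the null. The $L_\delta$ are then independent with mean one. By (4.13),
$$
\max_l\theta_l^2\to0,\qquad\tfrac12\sum_{l\in I_\delta}\theta_l^4\sim\gamma'^4u_n^2.
$$

Each factor of $L_\delta$ has mean one, variance $\theta_l^4/2+O(\theta_l^8)$ and third absolute central moment $O(\theta_l^6)$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)\gamma'^4<1$. Taylor's formula gives
$$
\mathbb E_0^GL_\delta^{1+\epsilon}\le\exp\Big\{\frac{\epsilon(1+\epsilon)}2\gamma'^4u_n^2(1+o(1))\Big\}=o(J^\epsilon).
$$
For independent centred variables and $1\le r\le2$, the inequality of von Bahr and Esseen [3] states that $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$. Hence
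$$
\mathbb E_0^G\Big|J^{-1}\sum_\delta L_\delta-1\Big|^{1+\epsilon}\to0.
$$

The total variation distance between the mixture and the null tends to zero. This remains true after conditioning the prior on $\Theta'$. For this class, $\beta^G_{n'}(\alpha')\to1-\alpha$ whenever $\alpha'\to\alpha$.

Apply (2.4) to $\Theta'$ with $p=\eta_n^{-2/3}$. Since $\kappa\to1$, $2^{1/p}\to1$ and $\Theta'\subset\Theta$, we obtain $\liminf\beta_n(\alpha)\ge1-\alpha$. The constant test $\Phi=\alpha$ gives the reverse inequality. ∎

## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.

[2] Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory* 58.

[3] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

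[4] Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32.

[5] Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.

[6] Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.

[7] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.

[8] Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2013). The two-sample problem for Poisson processes: adaptive tests with a non-asymptotic wild bootstrap approach. *Ann. Statist.* 41. arXiv:1203.3572.

[9] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

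[10] Hagrass, O. and Sriperumbudur, B. K. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.

[11] Ingster, Yu. I. and Kutoyants, Yu. A. (2007). Nonparametric hypothesis testing for intensity of the Poisson process. *Math. Methods Statist.* 16.

[12] Ingster, Yu. I. and Stepanova, N. (2011). Estimation and detection of functions from anisotropic Sobolev classes. *Electron. J. Stat.* 5.

[13] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[14] Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

[15] Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *Proc. COLT*.

[16] Kunisky, D. (2025). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Ann. Statist.* 53.

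[17] Lam-Weil, J., Carpentier, A. and Sriperumbudur, B. K. (2022). Local minimax rates for closeness testing of discrete distributions. *Bernoulli* 28.

[18] Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.

[19] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

[20] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

[21] Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22.

[22] Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

[23] Rohde, A. (2011). Optimal calibration for multiple testing against local inhomogeneity in higher dimension. *Probab. Theory Related Fields* 149.

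[24] Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24.

[25] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.
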